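# Limits of Detransposition in Wide Neural Networks: Exponential Lower Bounds for Gaussian Process and Neural Tangent Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang (2019a) finds the infinite-width limit of a tensor program that reuses transposed weights by compiling it into a program without transposes. The compiled program leaves the original syntax, where one nonlinearity can feed another only through a random matrix. We prove lower bounds on the cost of staying within that syntax. For centered Gaussian parameters and an explicit Gaussian process on $2m+1$ input bits, we show the following.

1. A ReLU program with transposes and $O(m^4)$ lines realizes the process up to error $2^{-m}$.
2. A ReLU program without transposes, with output variance at least 1 and coefficients at most $2^{2^{o(m)}}$, needs $2^{\Omega(m)}$ lines to reach any constant correlation with it. Depth, weight sharing and input preprocessing are unrestricted. Under variance conditions, the bound extends to common analytic activations and to Neural Tangent Kernels.
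3. Without transposes, at constant depth and with polynomial size, coefficients and Lipschitz constants, input-dependent nonlinearities with $\Theta(m/\log m)$ arguments are necessary and sufficient.

No complexity-theoretic assumption is used. The main tool is a theorem that no isometry brings a family of vectors with the fourth moments of a 2-design close to the output of a small tensor circuit.

## 1 Introduction

A wide random network converges to a Gaussian process, and its training in the kernel regime is governed by a second kernel. The tensor programs of Yang (2019a) compute both kernels for very general architectures. If a program never uses a matrix together with its transpose, its preactivations are asymptotically Gaussian and their covariances follow a simple recursion. Otherwise, the limit is described by a *detransposition*, an equivalent program that has no transposes but applies nonlinearities directly to the outputs of other nonlinearities.

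One could hope for a better compiler, which turns any weight-tied ReLU network into an ordinary ReLU network of comparable size with the same kernel. Non-Gaussian preactivations do not rule this out, because a kernel determines its features only up to an arbitrary isometry. We show that no such compiler exists, even approximately.

- We give a small ReLU program with transposes (Thm 6.1) whose Gaussian process is nearly uncorrelated with those of all subexponential transposition-free programs with standard activations and the normalization of Thm 4.1. Thm 5.1 treats tangent kernels, and Thm 4.2 treats multivariate Lipschitz nonlinearities.
- These results follow from a lower bound for tensor circuits that is invariant under isometries of feature space (Thm 7.1). Its proof uses the decoupling inequality of quantum information theory.

Throughout, *size* counts the lines of a program. Every line has infinite width.

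## 2 Related Works and Our Corollaries

We state the consequences informally here. Side remarks are marked ★.

### 2.1 Gaussian Processes of Wide Networks

The correspondence between networks and Gaussian processes goes back to Neal (1995). Daniely et al. (2016) developed compositional kernels for feedforward networks without weight sharing. Yang (2019a,b; 2020b) treated general sharing, and pointed out that sharing a transpose changes the limit theory.

The results we know on *which* kernels an architecture can produce mostly show that different architectures are equivalent. One hidden layer with a suitable activation realizes every dot-product kernel that is valid in all dimensions (Daniely et al., 2016; Simon et al., 2022). Deep and shallow fully connected ReLU kernels have the same eigenvalue decay (Bietti & Bach, 2021). Transposes behave differently.

**Corollary 2.1 (informal).** *Some polynomial-size ReLU network with tied transposes has a Gaussian process with the following property. Under every coupling, it has exponentially small correlation with the process of every transposition-free ReLU program of subexponential size, provided that program's coefficients are at most $2^{2^{o(m)}}$ and its output variance is at least 1.* See Thms 4.1 and 6.1.

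To our knowledge, no superpolynomial size lower bound was known for these kernels when depth, sharing and cancellation are all unrestricted.

★ The hard kernel itself can be evaluated in polynomial time, so the obstruction is not computational hardness.

### 2.2 Neural Tangent Kernel

The Neural Tangent Kernel (NTK) was introduced by Jacot et al. (2018) and extended to general architectures by Yang (2019a; 2020a). Lower bounds such as those of Kamath et al. (2020) and Ganguli & Constantinescu (2026) concern the limitations of kernel methods relative to other learners. Ours separates one class of neural kernels from another.

**Corollary 2.2 (informal).** *Corollary 2.1 also holds for the NTK of the transposition-free program, if no ReLU preactivation has an extremely small variance.* See Thm 5.1.

★ Fitting a draw from the hard process with any of these kernels, normalized to unit trace, takes squared RKHS norm at least $N^{7/6-o(1)}$, where $N=2^m$. The hard kernel needs about $N$. See Appendix A.

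### 2.3 Other Works

Tensor ranks give depth separations for convolutional arithmetic circuits (Cohen et al., 2016), and bond dimensions are used to study quantum kernels (Shin et al., 2025). Both fix the tensor factorization of feature space. Shao et al. (2026) prove bond dimension lower bounds that survive a Clifford change of basis. We must allow every isometry, although it is the same for all inputs.

## 3 Tensor Programs

Fix a finite input set $\mathcal X$ with the uniform measure. A program is a list of lines, each defining a vector in $\mathbb R^n$ called a G-var or an H-var. It is run on every $x\in\mathcal X$ with the same random parameters.

- **VecIn** (G): a new standard Gaussian vector. The first line has this type.
- **MatMul** (G): $Wy$ or $W^\top y$ for an earlier vector $y$. The matrix $W$ comes from a pool of independent matrices with iid $\mathcal N(0,1/n)$ entries, and may be reused.
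- **LinComb**: $\sum_j a_j(x)y_j$ for earlier vectors $y_j$. This is a G-var if every $y_j$ is one, and an H-var otherwise.
- **Nonlin** (H): $\phi(g_1,\dots,g_r)$ applied coordinatewise to earlier **G-vars**. The function $\phi$ is polynomially bounded and may depend on $x$. We call $r$ its *arity*.

The *size* $s$ is the number of lines, and the *depth* is the length of the longest chain of dependent lines. The *magnitude* is a number $M\ge2$ bounding every $\sum_j|a_j(x)|$. A program is *transposition-free* if it uses no $W^\top$.

This is the syntax of Yang (2019a) with centered inputs and two conveniences. Lines may depend arbitrarily on $x$, which only strengthens a lower bound. We also allow linear combinations of H-vars, which can be removed at polynomial cost by distributing each MatMul over them.

### 3.1 Examples

Transposition-free programs with unary nonlinearities express MLPs, convolutional and graph networks with average pooling, simple RNNs, and pre-activation residual networks. They also express the Gaussian process kernels of attention and layer normalization whenever the scalars in those layers have deterministic limits, as in Yang (2019b). Those limits become the coefficients $a_j(x)$.

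Detransposition uses an additional line type, **Comp**, which is Nonlin with H-var arguments. We do not allow it. Expanding Comp lines gives Nonlin lines of growing arity, as happens for LSTMs and post-activation residual networks.

### 3.2 Setup

We use the Master Theorem (Yang, 2019a, Thm 6.3), in the form without rank assumptions (Yang, 2020b, Thm 2.10). It assigns a random variable $Z^y$ to each vector $y=y(x)$ by the following rules.

- VecIn lines give independent standard Gaussians.
- LinComb and Nonlin act directly on the $Z$'s.
- For a MatMul line,
$$Z^{Wy}=\hat Z^{Wy}+\sum_{y'}Z^{y'}\,\mathbb E\frac{\partial Z^y}{\partial \hat Z^{W^\top y'}},\qquad \operatorname{Cov}(\hat Z^{Wy},\hat Z^{Wy'})=\mathbb E Z^yZ^{y'}. \tag{1}$$

The sum runs over earlier products $W^\top y'$, and the rule for $W^\top$ is symmetric. The $\hat Z$'s are jointly Gaussian and centered. They are independent of the inputs and independent across distinct matrices, where $W$ and $W^\top$ count as distinct. The theorem says that coordinate averages of polynomially bounded functions of the vectors converge almost surely to the corresponding expectations.

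Let $y$ be the last line and $v$ an independent standard Gaussian vector. The output $f(x)=v^\top y(x)/\sqrt n$ converges to the centered Gaussian process with kernel $K(x,x')=\mathbb E Z^{y(x)}Z^{y(x')}$.

**Comparing kernels.** Write $\operatorname{tr}K=\mathbb E_xK(x,x)$. For nonzero kernels define
$$\operatorname{Corr}(K,K')=\sup\frac{\mathbb E\,\mathbb E_x f(x)f'(x)}{\sqrt{\operatorname{tr}K\operatorname{tr}K'}},$$
where the supremum is over all couplings of the two Gaussian processes. At unit trace, their squared Wasserstein distance in $L^2(\mathcal X)$ is $2-2\operatorname{Corr}$.

Suppose $K,K'$ are the Gram kernels of feature maps $F,F'$. Then the best numerator is $\sup_T\mathbb E_x\langle F_x,TF'_x\rangle$ over linear contractions $T$. Indeed, a coupling embeds both feature spans isometrically in one $L^2$ space, and orthogonal projection gives $T$. Conversely, every contraction is the cross-covariance of a Gaussian coupling. Hence, if $\|F_x-\tilde F_x\|\le\delta$ for all $x$ and $\tilde F$ has kernel $\tilde K$, then
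$$\sqrt{\operatorname{tr}K}\operatorname{Corr}(K,K')\le\delta+\sqrt{\operatorname{tr}\tilde K}\operatorname{Corr}(\tilde K,K'). \tag{2}$$

**The hard kernel.** Let $m\ge2$, $N=2^m$ and $\mathcal X=\{0,1\}^{2m+1}$. Identify $\{0,1\}^m$ with the field $\mathbb F_{2^m}$ through a basis, and put $c(w)=(1,w,w^3)\in\{0,1\}^{2m+1}$. Define
$$\psi_x=N^{-1/2}\big((-1)^{x\cdot c(w)}\big)_{w}\in\mathbb R^N,\qquad K^*(x,x')=\langle\psi_x,\psi_{x'}\rangle .$$
Each entry of $K^*$ is a quadratic Gauss sum over $\mathbb F_2$, and so is computable by linear algebra.

**Notation.** $C$ denotes absolute constants. Logarithms are to base 2. Norms of random variables are $L^2$ norms, and all projections are orthogonal.

## 4 Programs with No Transposes

For $A\ge1$, call $\phi:\mathbb R\to\mathbb R$ *$A$-regular* if $|\phi(0)|\le A$ and $\sup|\phi^{(j)}|\le A^jj!$ for all $j\ge1$. The functions tanh, sigmoid, erf, softplus, SiLU and GELU are $O(1)$-regular, because their derivatives are bounded and analytic in a strip.

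**Theorem 4.1.** *Consider a transposition-free program of size $s$ and magnitude $M$ with $\operatorname{tr}K\ge1$. Suppose each Nonlin line is unary and is either a ReLU, or an $A$-regular function whose argument has limiting variance at most $A^2$ for every $x$. Then*
$$\operatorname{Corr}(K,K^*)\le (s\,m\,A\log M)^C\,2^{-m/12}.$$

For ReLU programs take $A=1$. The resulting size bound $2^{\Omega(m)}$ is optimal up to the constant in the exponent, since the combination $\sum_w\psi_x(w)z_w$ of $N$ VecIn lines has kernel $K^*$.

At bounded depth we can allow arbitrary Lipschitz nonlinearities.

**Theorem 4.2.** *Consider a transposition-free program of size $s$, depth $D$ and magnitude $M$ with $\operatorname{tr}K\ge1$. Suppose each nonlinearity has arity at most $r$, is $M$-Lipschitz, and satisfies $|\phi(0)|\le M$. Then for all $\delta\in(0,1)$,*
$$\operatorname{Corr}(K,K^*)\le\delta+s^{5/2}(2rM/\delta)^{CrD}\,2^{-m/12}.$$
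*In particular, if $D=O(1)$ and $s,M=m^{O(1)}$, then constant correlation requires $r=\Omega(m/\log m)$. Conversely, such programs with $r=O(m/\log m)$ and an input-dependent nonlinearity attain correlation $1-o(1)$.*

## 5 Backprop and Tangent Kernels

Let $\theta$ collect the entries of the VecIn vectors, of the matrices $\sqrt nW$, and of $v$. For the programs of Thm 4.1, the kernel $\Theta_n(x,x')=\langle\nabla_\theta f(x),\nabla_\theta f(x')\rangle$ converges almost surely to a deterministic kernel $\Theta$ (Yang, 2020a). Backpropagation uses transposes, but this use does not escape the lower bound.

**Theorem 5.1.** *Under the assumptions of Thm 4.1, suppose also that every ReLU argument has limiting variance at least $M^{-2}$ for every $x$. Then*
$$\operatorname{Corr}(\Theta,K^*)\le(s\,m\,A\log M)^C\,2^{-m/12}.$$

## 6 General Tensor Programs

**Theorem 6.1.** *There is a program with transposes, of size $O(m^4)$ and magnitude $m^{O(1)}$, with the following properties. Its only nonlinearity is ReLU. The input enters only through lines $x_jz_0$, where $z_0$ is a VecIn vector. Its last line $y$ satisfies*
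$$\|Z^{y(x)}-F^*_x\|\le2^{-m}\quad\text{for all }x,$$
*for random variables $F^*_x$ with Gram kernel $K^*$. Error $1/m$ is attainable with constant depth and size $m^{O(1)}$.*

Let $K^\dagger$ be the kernel of the first program. By (2),
$$\operatorname{Corr}(K,K^\dagger)\le2\operatorname{Corr}(K,K^*)+2^{1-m}$$
for every $K$. Thus Thms 4.1 and 5.1 hold with $K^\dagger$ in place of $K^*$, which gives Corollaries 2.1 and 2.2.

## 7 Proof Techniques

In a transposition-free program, MatMul embeds a feature isometrically among the Gaussians, and Nonlin takes tensor powers through the Hermite expansion. Such a program is therefore approximated by the following kind of object.

A *tower* of rank $k$ and height $L$ consists of the spaces
$$\mathcal H_0=\mathbb R,\qquad \mathcal H_{\ell+1}=\mathbb R^k\otimes\mathcal H_\ell\otimes\mathcal H_\ell,$$
and, for each $x$ and $\ell\le L$, a subspace $V_\ell(x)\subseteq\mathcal H_\ell$ such that
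$$\dim V_\ell(x)\le k,\qquad V_{\ell+1}(x)\subseteq\mathbb R^k\otimes V_\ell(x)\otimes V_\ell(x).$$
The dependence on $x$ is arbitrary.

**Theorem 7.1.** *Let $(\psi_x)$ be any finite family in $\mathbb R^N$ satisfying*
$$\mathbb E_x\psi_x\psi_x^\top=I/N,\qquad \operatorname{Var}_x(\psi_x^\top G\psi_x)\le2\|G\|_F^2/N^2\quad\text{for all }G\in\mathbb R^{N\times N}. \tag{3}$$
*For every tower of rank $k$ and height $L\ge1$, all $F_x\in V_L(x)$, and every contraction $T:\mathbb R^N\to\mathcal H_L$,*
$$\mathbb E_x\langle F_x,T\psi_x\rangle\le10\,kL^{3/2}N^{-1/12}\,\big(\mathbb E_x\|F_x\|^2\big)^{1/2}.$$

A tower unfolds into a tree with $2^L$ leaves, and $T$ can spread $\psi_x$ over all of them. So we can neither fix one cut of the tree nor sum over its nodes.

Instead we descend one level at a time. At each level we remove the part of $V_\ell(x)$ spanned by a few reference inputs. What remains has little overlap with $T\psi_{x'}$ for an independent $x'$. Decoupling shows that the two tensor factors cannot *both* recognize the matching vector $T\psi_x$, which is a form of no-cloning. The two terms in which just one factor recognizes it merge into a single instance of the problem one level down. The losses therefore add over the levels instead of doubling.

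The decoupling inequality is standard (Lubkin, 1978; Hayden et al., 2008). So are the BCH construction of 4-wise independent signs (Alon et al., 1986), dual activations (Daniely et al., 2016), and dyadic quadrature for sums of exponentials. The gadget in Thm 6.1 is a Landweber iteration. The descent is new, to our knowledge.

## 8 Discussion

The correction term in (1) lets a program pass a vector to a nonlinearity without making it Gaussian. Our results show that this ability can save an exponential factor in size, even if only the output process is observed. The construction uses transposes only to emulate Comp lines. Consequently, Thm 4.1 cannot be extended to ReLU programs that have Comp lines built in.

We have not optimized the exponent $1/12$. ReLU with a nonzero mean bias is covered only by Thm 4.2, whose bound weakens with depth. Finally, all our results concern kernels, and say nothing about feature learning.

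## Appendix A: Consequences

View kernels as operators on $L^2(\mathcal X)$, and write $\|\cdot\|_K$ for the RKHS norm.

**Corollary A.1.** *Let $\operatorname{tr}K=1$ and $\operatorname{Corr}(K,K^*)\le\varepsilon$, and let $f^*$ be the Gaussian process with kernel $K^*$. Then for all $B>0$,*
$$\|K-K^*\|_F^2\ge(1-2\varepsilon)\|K^*\|_F^2,\qquad \mathbb E\inf_{\|f\|_K^2\le B}\|f-f^*\|^2\ge1-\tfrac32(\varepsilon^2B/N)^{1/3}.$$

For comparison, $\mathbb E\|f^*\|^2=1$ and $\mathbb E\|f^*\|_{K^*}^2=N$.

*Proof.* By Lemma B.1, $K^*=\Pi/N$ for a projection $\Pi$ of rank $N$. Let $(\lambda_i,e_i)$ be the eigenpairs of $K$, and put $\pi_i=\|\Pi e_i\|^2/N$, so that $\sum_i\pi_i=1$. Generating both processes from the same white noise gives $\sum_i\pi_i\sqrt{N\lambda_i}\le\varepsilon$.

The first claim follows from
$$\|(K-K^*)\Pi\|_F^2=N^{-1}\sum_i\pi_i(N\lambda_i-1)^2,$$
together with $(u-1)^2\ge1-2\sqrt u$ and $\|K^*\|_F^2=1/N$.

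For $t>0$ we have $\inf_f\big(\|f-f^*\|^2+t\|f\|_K^2\big)=\langle f^*,t(K+t)^{-1}f^*\rangle$. So the second quantity is at least
$$\sum_i\pi_i\frac{t}{\lambda_i+t}-tB\ge1-\frac{\varepsilon}{2\sqrt{Nt}}-tB.$$
We may assume $\varepsilon>0$ and take $t=(\varepsilon/(B\sqrt N))^{2/3}$. ∎

## Appendix B: Lemmas

### B.1 Decoupling

**Lemma B.1.** *The vectors $\psi_x$ of Section 3.2 satisfy (3).*

*Proof.* Suppose a nonempty set of at most four field elements has $\sum c(w)=0$. Its size is even, so it remains nonempty after deleting $0$. Squaring is additive in characteristic 2, so $\sum w^j=0$ for $j=1,2,3,4$. This contradicts the invertibility of a Vandermonde matrix.

Hence the signs $\epsilon_w=(-1)^{x\cdot c(w)}$ are uniform and 4-wise independent. This gives the first identity. Moreover,
$$\psi_x^\top G\psi_x-\operatorname{tr}G/N=N^{-1}\sum_{w<w'}(G_{ww'}+G_{w'w})\epsilon_w\epsilon_{w'}$$
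is a sum of orthogonal terms, which gives the variance bound. ∎

For the rest of this subsection assume only (3). Given a contraction $T$ defined on $\mathbb R^N$, put $\rho=TT^\top/N$, so that $\operatorname{tr}\rho\le1$. For a family of operators $Y=Y(x)$ on the target space, define the seminorms
$$\|Y\|_T^2=\mathbb E_x\|Y(x)T\psi_x\|^2,\qquad [Y]_T^2=\mathbb E_x\operatorname{tr}\big(Y(x)\rho Y(x)^\top\big).$$
The second is the first with $\psi_x$ replaced by an independent copy. If $T$ maps into $\mathcal A\otimes\mathcal B$, write $\rho_{\mathcal A}$ and $\rho_{\mathcal B}$ for the marginals (partial traces) of $\rho$ on the two factors.

**Lemma B.2.** *Let $T:\mathbb R^N\to\mathcal A\otimes\mathcal B$ be a contraction, and let $Y(x)$ be contractions on $\mathcal A$ of rank at most $r$. Then*
$$\|Y\otimes I\|_T^2\le[Y\otimes I]_T^2+\sqrt{2r\|\rho_{\mathcal B}\|_{\rm op}}.$$
*If $Y(x)=Y(x)Q$ for a fixed projection $Q$ of rank at most $d$, then $\|\rho_{\mathcal B}\|_{\rm op}$ may be replaced by $d/N$.*

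*Proof.* Write $T=\sum_ie_i\otimes T_i$ in an orthonormal basis of $\mathcal A$, so that $\rho_{\mathcal B}=\sum_iT_iT_i^\top/N$. The matrix $\rho_{\mathcal A}(x)=(\psi_x^\top T_i^\top T_j\psi_x)_{ij}$ has mean $\rho_{\mathcal A}$. By (3),
$$\mathbb E_x\|\rho_{\mathcal A}(x)-\rho_{\mathcal A}\|_F^2\le\frac2{N^2}\sum_{i,j}\|T_i^\top T_j\|_F^2=2\|\rho_{\mathcal B}\|_F^2\le2\|\rho_{\mathcal B}\|_{\rm op}.$$
The two squared seminorms differ by $\mathbb E_x\operatorname{tr}\big(Y^\top Y(\rho_{\mathcal A}(x)-\rho_{\mathcal A})\big)$, and $\|Y^\top Y\|_F\le\sqrt r$. Cauchy–Schwarz gives the first claim.

For the second, replace $T$ by $(Q\otimes I)T$, which changes neither seminorm. In a basis adapted to $Q$, at most $d$ of the contractions $T_i$ are nonzero. ∎

**Lemma B.3 (no cloning).** *Let $\lambda=N^{-1/6}$. Let $P(x)$ and $P'(x)$ be projections on $\mathcal A$ and $\mathcal B$, with $\operatorname{rank}P(x)\le k$. If $[P\otimes I]_T^2\le\lambda$ and $[I\otimes P']_T^2\le\lambda$, then $\|P\otimes P'\|_T\le4\sqrt{k\lambda}$.*

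*Proof.* Let $Q$ be the spectral projection of $\rho_{\mathcal B}$ onto eigenvalues above $\lambda^2$. Its rank is at most $\lambda^{-2}$. With $T'=(I\otimes(I-Q))T$,
$$\|P\otimes P'\|_T\le\|P\otimes I\|_{T'}+\|I\otimes P'Q\|_T.$$

The marginal of $T'$ on $\mathcal B$ has norm at most $\lambda^2$, and $[P\otimes I]_{T'}^2\le\lambda$. By Lemma B.2, the square of the first term is at most $\lambda+\sqrt{2k}\,\lambda\le4k\lambda$.

Since $Q\rho_{\mathcal B}Q\preceq\rho_{\mathcal B}$, we have $[I\otimes P'Q]_T^2\le\lambda$. Apply the second part of Lemma B.2 with the factors exchanged and $r,d\le\lambda^{-2}$. The square of the second term is at most $\lambda+\sqrt{2\lambda^{-4}/N}\le4\lambda$. ∎

### B.2 From Programs to Towers

Let $H_j$ be the orthonormal Hermite polynomials. The *dual series* of $f=\sum a_jH_j$ is $\kappa_f(z)=\sum a_j^2z^j$.

A *scheme* of length $q\ge1$ is a list of polynomials $\kappa_0=1,\kappa_1=z,\kappa_2,\dots,\kappa_q$, in which each later member is a product of two earlier ones or a nonnegative combination of earlier ones.

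A *dictionary* of length $q$ is a set of nonzero polynomials that contains $H_0$ and $H_1$, has pairwise disjoint Hermite supports, and has all its dual series in one scheme of length $q$. For dictionary members $f,f'$ and jointly Gaussian standard variables $u,u'$,
$$\mathbb Ef(u)f'(u')=\mathbb 1\{f=f'\}\,\kappa_f(\mathbb Euu'). \tag{4}$$

Call a transposition-free program *$(p,q)$-algebraic* if, for one dictionary of length $q$, each Nonlin limit $Z^{h(x)}$ is a linear combination of variables $f(u)$ of the following kind. The function $f$ is in the dictionary, and $u$ is one of at most $p$ unit-variance linear combinations of earlier G-var limits. All coefficients may depend on $x$.

**Lemma B.4.** *The kernel of a $(p,q)$-algebraic program of size $s$ is the Gram kernel of vectors $F_x\in V_L(x)$ in a tower of rank $k=p(s+1)(q+1)$ and height $L\le(s+1)(q+1)$.*

*Proof.* A *system* is a finite list of maps $v_a$ from $\mathcal X$ into a Hilbert space. Say it has height $L$ if some tower of rank $k$ contains vectors $\tilde v_a(x)\in V_L(x)$ with the same inner products, across all indices and inputs. The constant unit vector $1$ has height 0. Two rules follow from the definition of a tower.

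- Taking $x$-dependent linear combinations preserves height.
- If a system has height $L$, then any list of at most $k$ maps $e_\sigma\otimes v_a\otimes v_b$, with $e_\sigma$ basis vectors of $\mathbb R^k$, has height $L+1$.

*Applying the scheme.* Suppose the system consisting of $1$ and at most $sp$ maps $u_a$ has height $L$. We construct a system $(v_{i,a})_{i\le q}$ of height $L+q$ with
$$\langle v_{i,a}(x),v_{i',a'}(x')\rangle=\mathbb 1\{i=i'\}\,\kappa_i(\langle u_a(x),u_{a'}(x')\rangle).$$
Start with $v_{0,a}=e_1\otimes1\otimes1$, which is the new constant $1$, and $v_{1,a}=e_2\otimes u_a\otimes1$. For each further member of the scheme, replace every existing map $v$ by $e_1\otimes v\otimes1$, and add for every $a$:

- the map $e_2\otimes v_{i,a}\otimes v_{j,a}$, if the new member is $\kappa_i\kappa_j$;
- the map $e_2\otimes(\sum_i\sqrt{c_i}\,v_{i,a})\otimes1$, if it is $\sum_ic_i\kappa_i$.

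At most $sp(q+1)\le k$ maps occur.

*Following the program.* Let $\Gamma_t$ consist of $1$ and the G-var limits among the first $t$ lines. The limit of each of these $t$ lines is a linear combination of variables $f(u_a)$, with at most $sp$ maps $u_a$ in the span of $\Gamma_t$. A G-var is itself a multiple of some $H_1(u_a)$; where it vanishes, take $u_a$ to be the first input. By (4) and the construction above, the system of $1$ and all $t$ limits needs at most $q$ levels more than $\Gamma_t$.

One more level gives $\Gamma_{t+1}$. Assign distinct labels $\sigma$ to the constant, to each VecIn line and to each matrix. Represent the constant and the inputs by $e_\sigma\otimes1\otimes1$, and each product $Wy$ by $e_{\sigma(W)}\otimes Z^y\otimes1$. These have the inner products prescribed by (1), whose correction term vanishes here. The other G-vars are linear combinations of them.

The total height is at most $s(q+1)+q$. ∎

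### B.3 Approximating Activations

The Hermite expansion of ReLU converges only polynomially fast. The next lemma instead uses a polynomial of very high degree that has a short scheme.

**Lemma B.5.** *For integers $d,b\ge1$, there is a dictionary $\{H_0,\dots,H_{2d},f\}$ of length $O(d+b^3)$ whose span contains a function within $5\cdot2^{-b/2}$ of ReLU in $L^2(\mathcal N(0,1))$. (We omit $f$ if it is zero.)*

*Proof.* The dual series of ReLU is the arc-cosine kernel (Daniely et al., 2016):
$$\frac z4+\frac{\sqrt{1-z^2}+z\arcsin z}{2\pi}=\frac1{2\pi}+\frac z4+\sum_{j\ge0}\beta_jz^{2j+2},\qquad \beta_j=\frac{\binom{2j}j4^{-j}}{2\pi(2j+1)(2j+2)}.$$
We have $\binom{2j}j4^{-j}=\mathbb E\cos^{2j}\vartheta$ for a uniform angle $\vartheta$, and $\frac1{(2j+1)(2j+2)}=\int_0^1u^{2j}(1-u)\,du$. Hence $\beta_j=\int t^j\,d\mu$ for a positive measure $\mu$ on $[0,1)$.

Put $d\nu=t^d(1-t)^{-1}d\mu$ and $\gamma(t)=((1-t)t^j)_{j\ge0}\in\ell^1$. Then
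$$(\beta_{d+j})_{j\ge0}=\int\gamma\,d\nu,$$
the mass of $\nu$ is at most 1, and $\|\gamma(t)\|_1=1$ on $[0,1)$. We modify this sequence in three steps.

1. Let $J=2^b$. We have $\int t^Jd\nu=\sum_{j\ge J}\beta_{d+j}\le1/J$, and $t^J\ge1/4$ on $[1-1/J,1)$. Discarding this interval costs at most $4\cdot2^{-b}$ in $\ell^1$.
2. Split the rest into the intervals $[1-2^{-i},1-2^{-i-1})$ for $0\le i<b$. On the concentric complex disc of radius $2^{-i-1}$, the map $\gamma$ is analytic and $\|\gamma(t)\|_1=|1-t|/(1-|t|)\le5$. By Cauchy's estimate, its Taylor polynomial of degree $b-1$ has error at most $10\cdot2^{-b}$ on the interval. By Carathéodory's theorem, we can replace $\nu$ on each interval by at most $b+1$ positive atoms with the same moments of orders $0,\dots,b-1$. This costs at most $20\cdot2^{-b}$ in total.
3. Drop the entries with $j\ge4^b$. This costs at most $(1-2^{-b})^{4^b}\le2^{-b}$.

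Thus the part of the dual series above degree $2d$ is within $25\cdot2^{-b}$, in the $\ell^1$ norm of coefficients, of a nonnegative combination of $O(b^2)$ polynomials
$$z^{2d+2}\prod_{i=0}^{2b-1}\big(1+(tz^2)^{2^i}\big).$$
By repeated squaring, this combination and $1,z,\dots,z^{2d}$ lie in a scheme of length $O(d+b^3)$.

Let $f$ have this combination as its dual series, with the signs of its Hermite coefficients matching those of ReLU. The inequality $(\sqrt a-\sqrt{a'})^2\le|a-a'|$ finishes the proof. ∎

**Lemma B.6.** *Let $\phi$ be $A$-regular, $0\le\sigma\le2A$ and $d\ge16A^4b^2$. Then $F(u)=\phi(\sigma u)$ is within $2^{-b/2}$ of its Hermite truncation at degree $d$.*

*Proof.* If $F=\sum a_jH_j$, then $\|F^{(b)}\|^2=\sum_{j\ge b}a_j^2\,j!/(j-b)!$. Also $|F^{(b)}|\le(2A^2b)^b$. Therefore
$$\sum_{j>d}a_j^2\le(2A^2b)^{2b}(d/2)^{-b}\le2^{-b}.\qquad∎$$

## Appendix C: Proof of Main Theorems

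### Proof of Theorem 7.1

Put $\lambda=N^{-1/6}$. Given a set $S_\ell\subseteq\mathcal X$ of reference inputs, let $E_\ell=\sum_{x'\in S_\ell}V_\ell(x')$. Let $P_\ell(x)$ project onto the orthogonal complement of $E_\ell$ in $V_\ell(x)+E_\ell$. Its rank is at most $k$.

For $\ell=L,\dots,0$ we construct nested sets $S_L\subseteq\dots\subseteq S_0$, auxiliary spaces $\mathcal B_\ell$, and contractions $T_\ell:\mathbb R^N\to\mathcal H_\ell\otimes\mathcal B_\ell$ such that
$$[P_\ell\otimes I]_{T_\ell}^2\le\lambda. \tag{5}$$
We track the quantities $a_\ell=\|P_\ell\otimes I\|_{T_\ell}$.

**Choosing reference inputs.** Let $\sigma\succeq0$ be an operator on $\mathcal H_\ell$. While some $x$ has $\operatorname{tr}(\sigma P_\ell(x))>\lambda$, add that $x$ to $S_\ell$. Each addition increases the trace of $\sigma$ on $E_\ell$ by more than $\lambda$. So after at most $(\operatorname{tr}\sigma)/\lambda$ additions,
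$$\operatorname{tr}(\sigma P_\ell(x))\le\lambda\quad\text{for all }x. \tag{6}$$

**Base case.** Take $\mathcal B_L=\mathbb R$ and $T_L=T$. Start from the empty set and run the procedure with $\sigma=TT^\top/N$. This gives (5), with $|S_L|\le1/\lambda$.

**Inductive case.** Write $U=T_{\ell+1}$, which maps into $\mathbb R^k\otimes\mathcal H_\ell\otimes\mathcal H_\ell\otimes\mathcal B_{\ell+1}$. Let $\sigma$ be the sum of the marginals of $UU^\top/N$ on the two copies of $\mathcal H_\ell$. Enlarge $S_{\ell+1}$ to a set $S_\ell$ satisfying (6). Since $\operatorname{tr}\sigma\le2$, at every level we have
$$\dim E_\ell\le k(2L+1)/\lambda\le3kL/\lambda .$$

Let $\Pi$ project onto $E_\ell$. Abbreviate $P=P_\ell(x)$, $P^+=P_{\ell+1}(x)$ and $J=P\otimes\Pi+\Pi\otimes P$. We suppress the identities on $\mathbb R^k$ and $\mathcal B_{\ell+1}$.

Because $S_{\ell+1}\subseteq S_\ell$, the range of $P^+$ lies in $\mathbb R^k\otimes(V_\ell(x)+E_\ell)^{\otimes2}$. Hence
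$$P^+=P^+(\Pi\otimes\Pi+J+P\otimes P), \tag{7}$$
and so
$$a_{\ell+1}\le\|P^+(\Pi\otimes\Pi)\|_U+\|P\otimes P\|_U+\|J\|_U .$$
By (6), we also have
$$[P\otimes I]_U^2+[I\otimes P]_U^2\le\lambda. \tag{8}$$

*Claim 1: $\|P\otimes P\|_U\le4\sqrt{k\lambda}$.* This follows from (8) and Lemma B.3, with $\mathcal A$ the first copy of $\mathcal H_\ell$ and $\mathcal B$ the product of all other factors.

*Claim 2: $\|P^+(\Pi\otimes\Pi)\|_U\le3k\sqrt{L\lambda}$.* The operator $J+P\otimes P$ is a projection dominated by $P\otimes I+I\otimes P$. By (7), (5) and (8),
$$[P^+(\Pi\otimes\Pi)]_U\le[P^+]_U+[J+P\otimes P]_U\le2\sqrt\lambda .$$
Apply the second part of Lemma B.2 with $\mathcal A=\mathcal H_{\ell+1}$, $r=k$ and $d=k(3kL/\lambda)^2$. This gives
$$\|P^+(\Pi\otimes\Pi)\|_U^2\le4\lambda+3\sqrt2\,k^2L\lambda^2\le9k^2L\lambda .$$

*Claim 3: there is a contraction $T_\ell$ satisfying (5) with $a_\ell=\|J\|_U$.* Let $\Pi^\perp=I-\Pi$, and let $\mathsf S$ swap the two copies of $\mathcal H_\ell$. Define
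$$T_\ell\xi=(\Pi^\perp\otimes\Pi)U\xi\ \oplus\ \mathsf S(\Pi\otimes\Pi^\perp)U\xi .$$
Regard the direct sum as $\mathcal H_\ell\otimes\mathcal B_\ell$, where $\mathcal H_\ell$ is the first copy in each summand and $\mathcal B_\ell=\mathbb R^2\otimes\mathbb R^k\otimes\mathcal H_\ell\otimes\mathcal B_{\ell+1}$.

The projections $\Pi^\perp\otimes\Pi$ and $\Pi\otimes\Pi^\perp$ have orthogonal ranges, so $T_\ell$ is a contraction. Since $P\Pi^\perp=P$, for every $\xi$ and $x$,
$$\|(P\otimes I)T_\ell\xi\|^2=\|(P\otimes\Pi)U\xi\|^2+\|(\Pi\otimes P)U\xi\|^2=\|JU\xi\|^2 .$$
Thus $a_\ell=\|J\|_U$. Also $[P_\ell\otimes I]_{T_\ell}^2=[J]_U^2\le\lambda$ by (8).

**Conclusion.** The three claims give $a_{\ell+1}\le a_\ell+7k\sqrt{L\lambda}$. Since $\mathcal H_0=\mathbb R$, Lemma B.2 gives $a_0^2\le\lambda+\sqrt{2/N}\le4\lambda$.

The projection of $T\psi_x$ onto $E_L$ has mean square at most $\dim E_L/N\le k\lambda$. Its projection onto $V_L(x)+E_L$ therefore has root mean square at most
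$$a_L+\sqrt{k\lambda}\le10kL^{3/2}\sqrt\lambda .$$
This space contains $F_x$, so Cauchy–Schwarz proves the theorem. ∎

Combining the theorem with Lemmas B.1 and B.4, every $(p,q)$-algebraic program of size $s$ with nonzero kernel $\tilde K$ satisfies
$$\operatorname{Corr}(\tilde K,K^*)\le Cp\,(sq)^{5/2}\,2^{-m/12}. \tag{9}$$

### Proof of Theorem 4.1

**A common probability space.** Let $\mathcal G$ be a separable infinite-dimensional Hilbert space of centered jointly Gaussian variables. Let $L^2$ be the space of square-integrable functions of them, which is also separable.

Choose orthonormal elements of $\mathcal G$ for the VecIn lines. Choose isometries $U_W:L^2\to\mathcal G$ whose ranges are orthogonal to each other and to these elements. Setting $Z^{Wy}=U_WZ^y$ realizes (1) for every transposition-free program. We can therefore compare two programs line by line in $L^2$.

**Replacing the activations.** Let $\Lambda=\max(M,A)$. Each line is $\Lambda$-Lipschitz with respect to the largest $L^2$ error in its arguments. By induction, every limit has norm at most $(2\Lambda)^s$.

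Fix an integer $b$ and let $d=\lceil16A^4b^2\rceil$. Go through the program in order. At a Nonlin line, write the already perturbed argument as $\sigma u$ with $u$ standard Gaussian, and make the following replacement.

- For a ReLU, use $\sigma$ times the approximant of Lemma B.5, evaluated at $u$.
- For a regular $\phi$, use the Hermite truncation of $\phi(\sigma u)$ at degree $d$.

As long as all earlier errors are at most 1, we have $\sigma\le1+(2\Lambda)^s$ at ReLU lines and $\sigma\le2A$ at regular lines. By Lemmas B.5 and B.6, each replacement then adds an error of at most $5\cdot2^{-b/2}(1+(2\Lambda)^s)$. Hence a choice $b=O(m+s\log\Lambda)$ keeps every error below $2^{-m}$, for every $x$.

The new program is $(1,q)$-algebraic with $q=O(A^4b^2+b^3)$. Now apply (9) and (2), using $\operatorname{tr}K\ge1$. ∎

### Proof of Theorem 4.2

Work in the same probability space and put $\Lambda=2rM$. Going through the program in order, replace each Nonlin output by its projection onto the polynomials of degree at most $d$ in its perturbed arguments. In both programs, limits at depth $t$ have norm at most $\Lambda^t$.

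In orthonormal Gaussian coordinates for its arguments, a Nonlin output at depth $t$ is $\Lambda^t$-Lipschitz before projection. Its Hermite components $F_j$ therefore satisfy
$$\sum_jj\|F_j\|^2=\mathbb E|\nabla F|^2\le\Lambda^{2t}.$$
So the largest error $e_t$ up to depth $t$ obeys $e_t\le\Lambda e_{t-1}+\Lambda^t/\sqrt d$. Taking $d=\lceil(D\Lambda^D/\delta)^2\rceil$ gives $e_D\le\delta$.

The polynomials of degree at most $d$ in $r$ Gaussians form a space of dimension at most $(d+1)^r$. By polarization, this space is spanned by the $H_j(u)$ with $j\le d$ and $u$ a unit-variance linear combination of the Gaussians. The new program is thus $((d+1)^r,d)$-algebraic, and (9) and (2) give the stated bound. The bound on $r$ follows by taking $\delta$ to be half the desired correlation.

For the converse, let $j=\lceil\log m\rceil$ and take $r=\lceil m/j\rceil$ VecIn lines. Cut each coordinate axis into $2^j$ intervals of equal Gaussian mass. The cell containing $z\in\mathbb R^r$ then determines a uniform $w\in\{0,1\}^m$. Set
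$$\phi_x(z)=(-1)^{x\cdot c(w)}\min\big(1,\ m^3\operatorname{dist}(z,\text{cell boundaries})\big).$$
This function is $m^3$-Lipschitz, and it equals $(-1)^{x\cdot c(w)}$ except with probability $O(1/m)$. The variables $(-1)^{x\cdot c(w)}$ have Gram kernel $K^*$, so the correlation tends to 1. A final multiplication by 2 makes the trace at least 1 for large $m$. ∎

### Proof of Theorem 5.1

**The NTK is the kernel of a transposition-free program.** Let $\dot\theta$ be an independent copy of $\theta$, and differentiate every line in the direction $\dot\theta$.

- A VecIn line gives a new VecIn line.
- A LinComb line gives the same combination of the derivatives.
- $Wy$ gives $W\dot y+\dot Wy$.
- $\phi(g)$ gives $\phi'(g)\dot g$.

The resulting program has no transposes, and derivatives of G-vars are G-vars.

Conditionally on $\theta$, the process $\dot f=\langle\nabla_\theta f,\dot\theta\rangle$ is Gaussian with covariance $\Theta_n$. It therefore converges in law to the Gaussian process with kernel $\Theta$. On the other hand, $\dot f=(v^\top\dot y+\dot v^\top y)/\sqrt n$, where $y$ is the last line. By the Master Theorem, $\Theta$ is the kernel of the line $V\dot y+V'y$ for two new matrices $V,V'$. In particular, $\operatorname{tr}\Theta\ge\operatorname{tr}K\ge1$.

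**Removing the products.** Replace each $\phi'(g)\dot g$ by $(\phi(g+\tau\dot g)-\phi(g))/\tau$. The undifferentiated lines do not change.

Let $\Lambda=\max(M,A)$ and $B=1+(2\Lambda)^s$. As long as earlier errors are at most 1, the perturbed $\dot g$ has a Gaussian limit of norm at most $B$. The new error at a line is bounded as follows.

- For regular $\phi$, Taylor's theorem bounds it by $\sqrt3\,\tau A^2B^2$.
- For ReLU, it is pointwise at most $|\dot g|\,\mathbb 1\{|g|\le\tau|\dot g|\}$. This event implies $|g|\le\sqrt\tau$ or $|\dot g|\ge\tau^{-1/2}$. By Hölder's inequality and the variance assumption, the $L^2$ error is at most $2B(M\sqrt\tau+\tau B^2)^{1/4}$.

Earlier errors grow by a factor of at most $\Lambda$ per exact differentiated line. So some $\tau\le1/B$ with $\log(1/\tau)=O(m+s\log\Lambda)$ keeps every error below $2^{-m}$.

After doubling its output, the new program satisfies the assumptions of Thm 4.1, with size $O(s)$, magnitude $\max(M,2/\tau)$, and $2A$ in place of $A$. That theorem and (2) finish the proof. ∎

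### Proof of Theorem 6.1

**An exact construction with Comp lines.** Let $z_0,\dots,z_m$ be independent standard Gaussians, and put $w_i=\mathbb 1\{z_i>0\}$ for $i\ge1$. Write $u^+$ for ReLU, so that $|u|=u^++(-u)^+$. Set
$$\beta=|z_0|/m,\qquad R=\Big(\beta-\sum_{i=1}^m(\beta-|z_i|)^+\Big)^+ .$$
Then $0\le R\le|z_i|$ for $0\le i\le m$. Since $R$ depends only on absolute values, it is independent of $w$.

With probability bounded below, $1/2\le|z_0|\le1$ and $|z_i|\ge1/m$ for all $i$. On this event $R=\beta$, so $\|R\|=\Omega(1/m)$.

Index the bits of $x$ and $c(w)$ by $0,\dots,2m$, and define
$$p_i=R-(R-z_i^+)^+=Rw_i,\qquad q_j=R-(R-|x_jz_0|)^+=Rx_j .$$
Squaring in $\mathbb F_{2^m}$ is linear, and $w^3=w\cdot w^2$. So for $j\ge1$ there are sets $I_j\subseteq[m]^2$ with $c_j(w)=\sum_{(i,i')\in I_j}w_iw_{i'}$ modulo 2. Put
$$S=q_0+\sum_{j=1}^{2m}\sum_{(i,i')\in I_j}(p_i+p_{i'}+q_j-2R)^+ .$$
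Each summand equals $Rx_jw_iw_{i'}$. Thus $S=Rt$ for an integer $0\le t\le2m^3+1$ with $t\equiv x\cdot c(w)\pmod 2$. It follows that
$$F_x:=R-2S+4\sum_{j=1}^{2m^3}(-1)^{j+1}(S-jR)^+=R\,(-1)^{x\cdot c(w)} .$$
Therefore $F^*_x=F_x/\|R\|$ has Gram kernel exactly $K^*$. This circuit has $O(m^3)$ ReLU gates, nested six deep, and its coefficients are $m^{O(1)}$.

**Turning an H-var into a G-var.** Given a vector $h$ and an integer $J\ge1$, start from the G-var $g=0$. Repeat the following update, using new matrices each time:
$$g\leftarrow g+\frac1{J+1}\sum_{i=1}^JW_i^\top W_i(h-g).$$
The result is again a G-var.

Let $e=h-g$ before an update. By (1), $Z^{W_i^\top W_ie}=Z^e+\xi_i$, where the $\xi_i$ are centered Gaussians of variance $\|Z^e\|^2$, independent of each other and of $Z^e$. The new residual therefore has limit
$$\frac{Z^e-\sum_i\xi_i}{J+1},$$
whose squared norm is $\|Z^e\|^2/(J+1)$. After $\ell$ updates, for every $x$,
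$$\|Z^g-Z^h\|=(J+1)^{-\ell/2}\|Z^h\| .$$

Insert this gadget before every ReLU gate of the circuit. All ReLU arguments are then G-vars, so no Comp line remains. The circuit has constant depth and polynomial coefficients, so the output error is at most $m^{O(1)}(J+1)^{-\ell/2}$.

Taking $J=1$ and $\ell=O(m)$ gives error $2^{-m}$ with $O(m^4)$ lines. Taking $\ell=1$ and $J=m^{O(1)}$ gives error $1/m$ at constant depth. ∎
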